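\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Convergence Proof for Flexible-step MPC\\ of Unknown Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Pietschner, Ebenbauer, Gharesifard, and Suttner for flexible-step model predictive control of an unknown linear discrete-time system. Their scheme fits a model to exact measurements of states and inputs, revises the model only when it is contradicted, and applies persistently exciting inputs when the optimal control problem is infeasible. The theorem asserts that the state tends to the origin from every initial point, provided that the optimal control problem for the true system is feasible at every state. We prove it under the original hypotheses by studying the span of all state-input pairs of a closed-loop run. Once the data span this space, the model is frozen. A further exploration phase would then show that the problem whose infeasibility triggered it was feasible. The argument needs no version of Willems' fundamental lemma and no stability theorem for non-monotonic Lyapunov functions. The only result it quotes is the Cayley--Hamilton theorem.
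\end{abstract}

\section{Introduction}\label{sec:1}
Model predictive control (MPC) selects inputs by optimizing the predictions of a model over a finite horizon \cite{GruneBook}. In the flexible-step variant of F\"urnsinn, Ebenbauer, and Gharesifard \cite{Furnsinn2025}, a constraint makes a Lyapunov-like function decrease on average over the horizon, and the optimal inputs are applied up to an instant at which it has decreased. Pietschner, Ebenbauer, Gharesifard, and Suttner \cite{Pietschner2025} extended this method to unknown linear time-invariant (LTI) systems. Their controller learns its model from noise-free data during operation, and it resorts to \emph{persistently exciting} (PE) inputs only when the model admits no feasible plan. Their main result \cite[Theorem~2]{Pietschner2025} is that the state converges to the origin if the true system admits a feasible plan at every state. The present paper simplifies the proof of this result.

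The proof in \cite{Pietschner2025}, which is the only one known to us, has two cases. If a PE sequence is ever applied in full, then all later predictions are correct. This is deduced from the extension of Willems' \emph{fundamental lemma} \cite{Willems2005} to uncontrollable systems by Yu et al.\ \cite[Theorem~1]{Yu2021}. Otherwise, a dimension count on the sets of consistent models shows that exploration eventually stops. Both cases end with a stability theorem for known systems, which rests on the theory of non-monotonic Lyapunov functions \cite{MichelBook}.

Most of the work in that argument lies in the fundamental lemma. The proof in \cite{Yu2021}, like the one for controllable systems in \cite{Waarde2020}, starts from a left kernel vector of a data matrix and builds a family of left kernel vectors of a deeper Hankel matrix. It eliminates the state by the Cayley--Hamilton theorem and then solves a triangular system for the terms that involve $B,AB,A^2B,\ldots$ by back substitution. A proof for controllable systems through Markov parameters is given in \cite{Berberich2022}, building on \cite{Green1986}, and a constructive proof for a single input is given in \cite{Markovsky2023}. These results describe what a \emph{finite} experiment reveals, which is more than the convergence theorem requires.

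The closest ideas to ours come from \emph{online experiment design}. Van Waarde \cite[proof of Theorem~2]{Waarde2022}, who acknowledges inspiration from Hautus \cite{Hautus1977}, passes from a product structure of the data span to the invariance of the span of the states. Gramlich and Ebenbauer \cite{Gramlich2022} stabilize an unknown system by identifying it only on the product of an invariant subspace and the input space. For PE inputs, they obtain this partial identification from \cite{Yu2021}. We use both ideas.

\emph{Contributions:}
We give a self-contained proof of \cite[Theorem~2]{Pietschner2025} for the same algorithm and under the same hypotheses. It rests on three observations. First, one may work with the span of the \emph{entire infinite run}. The successor of every recorded state is then recorded too, so invariance needs no computation with reachable subspaces. Second, excitation is only needed to produce the input pattern $(0,\ldots,0,w)$, after which the Cayley--Hamilton theorem and one subtraction isolate $w$. Third, once the data span that space, exploration cannot even begin, so there is no case distinction.

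Section~\ref{sec:2} fixes the setting, and Section~\ref{sec:3} records the decay that results from correct predictions. Section~\ref{sec:4} contains the algorithm, the theorem, and its proof. Two examples follow in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\section{Problem statement and components of the control scheme}\label{sec:2}
The setting is that of \cite{Pietschner2025}. Let $\mathbb{X}$ and $\mathbb{U}$ be finite-dimensional real vector spaces, let $n:=\dim\mathbb{X}$, and let $|\cdot|$ be a norm on $\mathbb{X}$. The system is
\begin{equation}\label{eq:system}
x(t+1) \ = \ Ax(t)+Bu(t), \qquad t\in\mathbb{N},
\end{equation}
with linear maps $A\colon\mathbb{X}\to\mathbb{X}$ and $B\colon\mathbb{U}\to\mathbb{X}$. The controller measures states and inputs exactly but does not know $(A,B)$. Controllability is not assumed.

\emph{Notation:}
We write $\mathbb{N}=\{0,1,2,\ldots\}$. Actual states and inputs carry their time in brackets, as in $x(t)$, and predicted ones carry a subscript, as in $x_k$. A \emph{model} is a pair of linear maps $\hat{A}\colon\mathbb{X}\to\mathbb{X}$ and $\hat{B}\colon\mathbb{U}\to\mathbb{X}$. \hfill$\bullet$

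Fix a horizon $N\geq1$ together with
\begin{enumerate}[label=(C\arabic*),leftmargin=0.9cm]
\item\label{C1} weights $\sigma_1,\ldots,\sigma_N>0$ whose sum is at least $1$;
\item\label{C2} a constant $\alpha\in(0,1)$;
\item\label{C3} a function $V\colon\mathbb{X}\to\mathbb{R}$ and constants $\underline{c},\overline{c},p>0$ with $\underline{c}\,|x|^p\leq V(x)\leq\overline{c}\,|x|^p$ for all $x\in\mathbb{X}$.
\end{enumerate}
A \emph{plan} for the model $(\hat{A},\hat{B})$ at $\bar{x}\in\mathbb{X}$ consists of states $x_0=\bar{x},x_1,\ldots,x_N$ and inputs $\nu_0,\ldots,\nu_{N-1}$ that satisfy
\begin{gather}
x_{k+1} \ = \ \hat{A}x_k+\hat{B}\nu_k \qquad (0\leq k<N), \label{eq:model}\\
\sum_{k=1}^N\sigma_k\,V(x_k) \ \leq \ (1-\alpha)\,V(x_0). \label{eq:adc}
\end{gather}
Let $\Omega(\hat{A},\hat{B},\bar{x})$ be the set of these plans. The optimal control problem $\mathrm{OCP}(\hat{A},\hat{B},\bar{x})$ is to minimize a given cost $\sum_{k=0}^{N-1}f_0(x_k,\nu_k)+\phi(x_N)$ over $\Omega(\hat{A},\hat{B},\bar{x})$. As in \cite{Pietschner2025}, it is assumed throughout that the minimum is attained whenever this set is nonempty.

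A \emph{flexible step} of a plan is an index $\ell\in\{1,\ldots,N\}$ with
\begin{equation}\label{eq:descent}
V(x_\ell) \ \leq \ (1-\alpha)\,V(x_0).
\end{equation}
Every plan has one. Indeed, by \ref{C1} and $V\geq0$, the least of $V(x_1),\ldots,V(x_N)$ is at most the left-hand side of \eqref{eq:adc}.

The hypothesis on the true system is the following.
\begin{assumption}\label{ass:feasibility}
$\Omega(A,B,\bar{x})\neq\emptyset$ for all $\bar{x}\in\mathbb{X}$.
\end{assumption}

\section{Flexible-step MPC with correct predictions}\label{sec:3}
We say that a state trajectory $x$ \emph{follows a plan} from time $\tau$ to time $\tau'$ if there is a plan, for some model, with flexible step $\ell=\tau'-\tau$ and with $x(\tau+k)=x_k$ for $0\leq k\leq\ell$. The two inequalities behind the next lemma also appear in the proof of \cite[Theorem~1]{Pietschner2025}. We simply iterate them.

\begin{lemma}\label{lem:decay}
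Let $\tau_0<\tau_1<\cdots$ be times such that $x$ follows a plan from $\tau_j$ to $\tau_{j+1}$ for every $j\in\mathbb{N}$. Put $\sigma:=\min_k\sigma_k$. Then, for all $t>\tau_0$,
\begin{equation}\label{eq:rate}
\sigma\,\underline{c}\,|x(t)|^p \ \leq \ (1-\alpha)^{(t-\tau_0)/N}\,V(x(\tau_0)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau_j<t\leq\tau_{j+1}$. Using \eqref{eq:adc} with $V\geq0$, and then \eqref{eq:descent} for each of the $j$ earlier plans, we get
\[
\sigma V(x(t)) \leq (1-\alpha)V(x(\tau_j)) \leq (1-\alpha)^{j+1}V(x(\tau_0)).
\]
Now apply \ref{C3} and $t-\tau_0\leq(j+1)N$.
\end{proof}

\section{Convergence for unknown LTI systems}\label{sec:4}

\subsection{Estimates}\label{sec:4.1}
At time $t$, the controller holds a model $(\hat{A}_t,\hat{B}_t)$, called the \emph{estimate}. The initial estimate is arbitrary, and the updates obey two rules for every $t\in\mathbb{N}$:
\begin{enumerate}[label=(E\arabic*),leftmargin=0.9cm]
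\item\label{E1} $\hat{A}_tx(s)+\hat{B}_tu(s)=x(s+1)$ for $0\leq s<t$;
\item\label{E2} if this equation also holds for $s=t$, then $(\hat{A}_{t+1},\hat{B}_{t+1})=(\hat{A}_t,\hat{B}_t)$.
\end{enumerate}
These are the two requirements on an estimator in \cite[Definition~1]{Pietschner2025}: the estimate explains all past data, and it is kept until a measurement contradicts it.

\subsection{Excitation and the span of a trajectory}\label{sec:4.2}
\begin{definition}[\cite{Willems2005}]\label{def:PE}
Inputs $v_0,\ldots,v_{T-1}$ form a \emph{PE sequence of order $d$} if the windows $(v_i,\ldots,v_{i+d-1})$ with $0\leq i\leq T-d$ span $\mathbb{U}^d$. \hfill$\bullet$
\end{definition}
To a trajectory $(x,u)$ of \eqref{eq:system} on all of $\mathbb{N}$ we attach the subspaces
\begin{equation}\label{eq:spans}
\begin{aligned}
\mathcal{Z} \ &:= \ \spn\{(x(t),u(t)) \mid t\in\mathbb{N}\} \ \subseteq \ \mathbb{X}\times\mathbb{U},\\
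\mathcal{S} \ &:= \ \spn\{x(t) \mid t\in\mathbb{N}\} \ \subseteq \ \mathbb{X}.
\end{aligned}
\end{equation}
The following statement is all that we need to know about excitation. It could be deduced from \cite[Theorem~1]{Yu2021}, but it has a much shorter direct proof.

\begin{lemma}\label{lem:span}
If some consecutive values of $u$ form a PE sequence of order $n+1$, then
\[
\mathcal{Z}=\mathcal{S}\times\mathbb{U} \qquad\text{and}\qquad A\mathcal{S}+B\mathbb{U}\subseteq\mathcal{S}.
\]
\end{lemma}
\begin{proof}
Let $w\in\mathbb{U}$. By Definition~\ref{def:PE}, there is a finite linear combination
\[
\sum\nolimits_t g_t\,\big(u(t),\ldots,u(t+n)\big) \ = \ (0,\ldots,0,w).
\]
Put $\xi:=\sum_tg_t\,x(t)$. By linearity of \eqref{eq:system}, the elements $\sum_tg_t\,(x(t+k),u(t+k))$ of $\mathcal{Z}$ for $k=0,\ldots,n$ are
\[
(\xi,0),\quad(A\xi,0),\quad\ldots,\quad(A^{n-1}\xi,0),\quad(A^n\xi,w).
\]
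By the Cayley--Hamilton theorem, $(A^n\xi,0)$ is a linear combination of the first $n$ of them. Subtracting it from the last one gives $(0,w)\in\mathcal{Z}$. Since $w$ is arbitrary, $\mathcal{Z}$ also contains every $(x(t),0)$, and so $\mathcal{Z}=\mathcal{S}\times\mathbb{U}$.

The linear map $(y,w)\mapsto Ay+Bw$ sends each generator $(x(t),u(t))$ of $\mathcal{Z}$ to $x(t+1)\in\mathcal{S}$. Hence it sends $\mathcal{Z}=\mathcal{S}\times\mathbb{U}$ into $\mathcal{S}$.
\end{proof}

\begin{remark}\label{rmk:credit}
The use of the Cayley--Hamilton theorem in questions of excitation is classical \cite{Green1986}, and combining data windows into an impulse is familiar from data-driven simulation; see, e.g., \cite[Section~IV-A]{Waarde2020}. The first paragraph of the proof is a dual form of the step in \cite{Waarde2020,Yu2021} which shows that the last input component of a left kernel vector vanishes. The second paragraph is the invariance argument of \cite{Waarde2022}. For a finite record, that argument requires the final state to lie in the span of the earlier ones. An infinite trajectory has no final state, and this is why the back substitution of \cite{Waarde2020,Yu2021} can be dropped. \hfill$\bullet$
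\end{remark}

\subsection{The algorithm and the main result}\label{sec:4.3}
We restate \cite[Algorithm~2]{Pietschner2025} in condensed form.
\begin{algorithm}[flexible-step MPC for unknown systems]\label{algo}
Start at time $0$ with any estimate. After each applied input, measure the new state and update the estimate subject to \ref{E1} and \ref{E2}. Repeat the following, where $\tau$ denotes the current time.
\begin{enumerate}[label=\arabic*:,leftmargin=0.5cm]
\item If $\Omega(\hat{A}_\tau,\hat{B}_\tau,x(\tau))\neq\emptyset$, carry out an \emph{MPC phase}. Solve $\mathrm{OCP}(\hat{A}_\tau,\hat{B}_\tau,x(\tau))$, pick a flexible step $\ell$ of the solution, and apply $\nu_0,\ldots,\nu_{\ell-1}$.
\item Otherwise, carry out an \emph{exploration phase}. Pick a PE sequence $v_0,\ldots,v_{T-1}$ of order $n+1$, where $T\geq1$. Apply its values in order until the sequence is exhausted or the estimate differs from $(\hat{A}_\tau,\hat{B}_\tau)$.
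\end{enumerate}
\end{algorithm}

Every phase lasts a finite, positive number of steps. A run of the algorithm is therefore defined on all of $\mathbb{N}$ and has infinitely many phases. The minimizers, flexible steps, and PE sequences may be chosen freely in each phase.

\begin{theorem}[{\cite[Theorem~2]{Pietschner2025}}]\label{thm:main}
Under Assumption~\ref{ass:feasibility}, every run of Algorithm~\ref{algo} on system \eqref{eq:system}, from any initial state and any initial estimate, satisfies $x(t)\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Fix a run and define $\mathcal{Z}$ and $\mathcal{S}$ by \eqref{eq:spans}. Since $\mathcal{Z}$ has finite dimension, there is a time $t_*$ such that the pairs $(x(s),u(s))$ with $s<t_*$ span $\mathcal{Z}$. By \ref{E1} and linearity, for all $t\geq t_*$,
\begin{equation}\label{eq:agree}
\hat{A}_ty+\hat{B}_tw \ = \ Ay+Bw \qquad\text{for all }(y,w)\in\mathcal{Z}.
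\end{equation}
This applies to $(x(t),u(t))$, so by \ref{E2} the estimate has a constant value $(\hat{A},\hat{B})$ from time $t_*$ on.

Suppose that an exploration phase starts at a time $\tau\geq t_*$. The estimate does not change, so the whole PE sequence is applied, and Lemma~\ref{lem:span} holds for the run. By Assumption~\ref{ass:feasibility}, there is a plan in $\Omega(A,B,x(\tau))$. It starts at $x(\tau)\in\mathcal{S}$, so by the lemma all its pairs $(x_k,\nu_k)$ lie in $\mathcal{S}\times\mathbb{U}=\mathcal{Z}$. By \eqref{eq:agree}, the same plan belongs to $\Omega(\hat{A},\hat{B},x(\tau))$. But exploration starts only if this set is empty, a contradiction.

Thus the phases that start at or after $t_*$, say at the times $\tau_0<\tau_1<\cdots$, are all MPC phases for the model $(\hat{A},\hat{B})$. By \eqref{eq:agree}, the run obeys $x(t+1)=\hat{A}x(t)+\hat{B}u(t)$, so it follows the computed plan from each $\tau_j$ to $\tau_{j+1}$. Lemma~\ref{lem:decay} gives $x(t)\to0$.
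\end{proof}

\begin{remark}\label{rmk:rate}
The objects $\mathcal{Z}$, $\mathcal{S}$, and $t_*$ depend on the whole run. This is not circular, because the run is fixed first and the controller never uses them. The proof yields the exponential bound \eqref{eq:rate} after a time $\tau_0$ that depends on the run. If the initial estimate is $(A,B)$, then it never changes, and Assumption~\ref{ass:feasibility} excludes exploration from the start. In that case Lemma~\ref{lem:decay} applies with $\tau_0=0$, and $V(x(0))\leq\overline{c}\,|x(0)|^p$ gives the global exponential stability for known systems stated in \cite[Theorem~1]{Pietschner2025}. \hfill$\bullet$
\end{remark}

\section{Examples}\label{sec:5}
Two examples explain the hypotheses of the lemmas. They play no part in the proof. In both, $\mathbb{X}=\mathbb{U}=\mathbb{R}$, $(A,B)=(2,1)$, and $x(0)=1$. We take $N=1$, $\sigma_1=1$, $\alpha=1/2$, $V=|\cdot|$, and the cost $\nu_0^2$. The input $\nu_0=-2\bar{x}$ shows that Assumption~\ref{ass:feasibility} holds.

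\begin{example}[a model that stays wrong]
Start from the estimate $(-3,-1)$. The constraint is $|3\bar{x}+\nu_0|\leq|\bar{x}|/2$, and the optimal input is $\nu_0=-5\bar{x}/2$. The model and the system both move to $-\bar{x}/2$. Hence the estimate is never revised, $x(t)=(-1/2)^t$, and $\mathcal{Z}$ is the line spanned by $(1,-5/2)$. With the true model, the optimal input would be $-3\bar{x}/2$. So a run need not eventually coincide with a run of the scheme for known systems. For this reason Lemma~\ref{lem:decay} asks only that plans be followed, whatever model produced them. \hfill$\bullet$
\end{example}

\begin{example}[excitation of order $n$]
Start from the estimate $(1,0)$, which has no plan at $\bar{x}=1$. Suppose that exploration were allowed to use the one-term sequence $v_0=-1$, which is PE of order $n=1$. The state would remain at $1$, just as the estimate predicts, and the same phase could repeat forever. Here $\mathcal{Z}$ is the line spanned by $(1,-1)$. Thus the order $n+1$ cannot in general be lowered to $n$, either in Lemma~\ref{lem:span} or in the algorithm of Theorem~\ref{thm:main}. \hfill$\bullet$
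\end{example}

\section{Conclusions}\label{sec:6}
The convergence theorem of \cite{Pietschner2025} follows, under its original hypotheses, from elementary properties of the span of a closed-loop run. The estimate eventually agrees with the system on this span. A completed exploration would make the span contain every plan of the true system at the current state, so exploration ceases, and the descent constraint then forces convergence. Like the theorem itself, the argument concerns exact measurements, and it gives no bound on the transient during learning.

\end{document}
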